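\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist[enumerate]{label=(\roman*)}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\fc}{\mathfrak c}
\DeclareMathOperator{\dist}{dist}

\title{Matching lower and upper bounds for artificial neural network approximations: The price of a missing layer for a family of convex functions under the Gaussian measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

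\begin{document}
\maketitle

\begin{abstract}
Grohs, Ibragimov, Jentzen, and Koppensteiner showed that the normalized squared distance to a cube in $\R^d$ can be approximated efficiently in Gaussian $L^2$ by deep ReLU networks, but not by networks with $d^{1-\delta}$ hidden layers and polynomially bounded parameters. We replace the cube by another convex polyhedron, allow parameters of any size, and determine which architectures succeed. For all $d\ge3$ and $L\ge2$ we construct a convex target function which $L$ hidden layers of width $O(d)$ approximate to constant relative accuracy. A network with $H\le L$ hidden layers can do so if and only if the product of its widths is at least $2^{(d-1)(L-H)}$, up to a factor polynomial in $d$ and $L$ in each width. For fixed depths this separates all adjacent depths exponentially on convex functions, and it identifies the exact exponential rate of the minimal width and of the minimal number of parameters. Our targets vanish on a ball of exponentially large radius, so their normalizations require very large parameters. We also show that, for convex targets, polynomially bounded parameters in the deep network cannot be combined with such a lower bound without proving $\mathsf{TC}^0\ne\mathsf{P/poly}$.
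\end{abstract}

\tableofcontents

\section{Introduction}

Many results on the approximation of high-dimensional functions by artificial neural networks (ANNs) use a large number of hidden layers, and one would like to know what it costs to use fewer. Exponential gaps between one and two hidden layers go back to Eldan \& Shamir \cite{ES} and Daniely \cite{Da}. Bortolotto et al.\ \cite{BGO} obtain such a gap under the Gaussian measure, assuming a bound on the parameters of the shallow ANN. Gaps between bounded and growing depth, with no bound on the parameters, are proved in Telgarsky \cite{Te} and Gonon et al.\ \cite{GGJ}. Safran \cite{Sa} recently separated all adjacent depths, using a non-convex target function and a probability measure built for that function.

Our starting point is the theorem of Grohs et al.\ \cite{GIJK}. Its target is the squared distance to the cube $[-\sqrt{2d},\sqrt{2d}]^d$, normalized in $L^2$ of the standard Gaussian measure. ANNs with $O(d)$ hidden layers approximate it with $O(d^3)$ parameters. ANNs with $O(d^{1-\delta})$ hidden layers need $\exp(\Omega(d^\delta))$ parameters, provided that the parameters are polynomially bounded. This target is convex, so it does not oscillate. However, the bound on the parameters is indispensable. The target is a sum of univariate functions, and piecewise linear interpolation approximates it with one hidden layer of polynomial size and exponentially large weights.

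We ask how strong a separation is possible for targets of the same kind when the parameters are unrestricted. Theorem~\ref{thm:intro} shows that changing the polyhedron is enough to make every single layer matter, and it gives matching bounds for all architectures.

\begin{theorem}\label{thm:intro}
Let $d\ge3$ and $L\ge2$ be integers, let $\gamma$ be the standard Gaussian measure on $\R^d$, let $\|\cdot\|$ be the norm of $L^2(\gamma)$, and let $\sigma(t)=\max\{t,0\}$ act componentwise. For $l=(l_1,\dots,l_H)\in\N^H$ let $\cN(l)$ be the set of all functions $A_{H+1}\circ\sigma\circ A_H\circ\dots\circ\sigma\circ A_1$ with affine $A_k\colon\R^{l_{k-1}}\to\R^{l_k}$, where $l_0=d$ and $l_{H+1}=1$, and let
\[
\cE(f;l)=\inf_{\phi\in\cN(l)}\frac{\|f-\phi\|}{\|f\|}.
\]
Then there exist $R\in[1,2^{35d^2L^2}]$ and a finite set $V\subseteq\R^d$ of unit vectors such that, with $h(x)=\max_{y\in V}\ip yx$ and $K=\{h\le R\}$, the convex functions
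\[
f_1(x)=\sigma(h(x)-R)\qquad\text{and}\qquad f_2(x)=\dist(x,K)^2
\]
have the following properties for all $p\in\{1,2\}$, $\eps\in[2^{-d},\frac12]$, $H\in\{1,\dots,L\}$, $l\in\N^H$, where $\fc=32d^3\eps^{-2}$.
\begin{enumerate}
\item The function $f_1$ is realized exactly by an ANN with $L$ hidden layers of widths $2d,\dots,2d,1$, whose weights lie in $[-1,1]$ and whose only nonzero bias is $-R$. With $L$ hidden layers it also holds that $\cE(f_2;2d,\dots,2d,\lceil100\eps^{-2}\rceil)<\eps$.
\item If $\cE(f_p;l)\le\frac12$, then
\[
\prod_{k=1}^H(2dL\,l_k)\ge2^{(d-1)(L-H)}.
\]
\item Conversely, $\cE(f_p;l)<\eps$ holds whenever $\min_kl_k\ge\fc$ and
\[
\prod_{k=1}^H(l_k/\fc)\ge2^{(d-1)(L-H)}.
\]
\end{enumerate}
\end{theorem}

Let us explain the statement. The set $\cN(l)$ consists of the realizations of ReLU ANNs with $H$ hidden layers of widths $l_1,\dots,l_H$ and arbitrary real parameters. Since $\cN(l)$ is closed under scalar multiplication, $\cE(f;l)$ is the error for the normalized target $f/\|f\|$, which is the error criterion of \cite{GIJK}. The function $f_1$ is $1$-Lipschitz, and $f_2$ is continuously differentiable. Like the cube in \cite{GIJK}, the (unbounded) polyhedron $K$ has all its facets tangent to a sphere around the origin. We find $V$ by a probabilistic argument.

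Items (ii) and (iii) say that each missing layer must be paid for by a factor $2^{d-1}$ in the product of the widths, and that this factor may be distributed over the remaining layers in any way. Let $\mathsf W_H$ be the least width, and $\mathsf P_H$ the least number of parameters, with which $H$ hidden layers reach relative error $\eps$. For fixed $H\le L$ and $\eps\in(0,\frac12]$, Corollary~\ref{cor:rates} gives
\begin{equation}\label{eq:rates}
\lim_{d\to\infty}\frac{\log_2\mathsf W_H}{d}=\frac{L-H}{H},
\qquad
\lim_{d\to\infty}\frac{\log_2\mathsf P_H}{d}=\frac{L-H}{\lceil H/2\rceil}.
\end{equation}
For $L=d$ and fixed $\eps$ the deep ANN has $d$ hidden layers and $O(d^3)$ parameters, as in \cite{GIJK}. For $H=\lfloor d^{1-\delta}\rfloor$ with $\delta\in(0,1)$ we then obtain $\log_2\mathsf P_H=(2+o(1))d^{1+\delta}$, in place of the lower bound $\Omega(d^\delta)$. Moreover, $\mathsf P_H\ge2^{d-H}/(4d^4)$ for every $H\le d$. Thus removing only $\omega(\log d)$ of the $d$ layers already forces superpolynomial size.

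In one respect Theorem~\ref{thm:intro} gives less than \cite{GIJK}. The factor $1/\|f_p\|$ is doubly exponential in $d$, so the deep ANN for the normalized target does not have polynomially bounded parameters. Proposition~\ref{prop:barrier} shows that this cannot be repaired without a major advance in circuit complexity. A separation that combines convex targets, polynomially bounded deep ANNs, and unrestricted shallow ANNs would imply $\mathsf{TC}^0\neq\mathsf{P/poly}$.

The closest earlier result is the hierarchy in \cite{Sa}. There a deep ANN of width $O(d^4)$ computes a bounded target, and removing one layer forces width $\Omega(2^d/d)$ at every fixed depth, under a measure on small cubes at exponential distance from the origin. For one missing layer and $H\ge2$, our rate in \eqref{eq:rates} is smaller as a function of $d$. On the other hand, our deep ANN for $f_1$ has width $2d$, our targets are convex, our measure is Gaussian, and our lower bound is attained for every $H\le L$. To our knowledge, neither an exponential hierarchy at constant relative accuracy for convex functions nor the exact rates in a depth hierarchy were known.

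Several ideas come from earlier work. Normalizing a function supported in the Gaussian tail is from \cite{GIJK}. From \cite{Sa} we take the strategy of nested clusters, few of which are met by any one hyperplane, and our count of affine pieces is in the spirit of \cite{Te}. Folding by reflections was used for polyhedra in \cite{BN,KP} and for ANNs in \cite{MPCB,CBCB,AG}. Proposition~\ref{prop:barrier} adapts the reductions in \cite{VS,VRPS}, with convexity in place of their boundedness and regularity assumptions. The new ingredients are a system of reflections whose clusters lie on a sphere and have a sharp crossing bound (Lemma~\ref{lem:cross}), and a layer that attains this bound up to polynomial factors (Lemmas~\ref{lem:slab} and~\ref{lem:layer}).

Section~\ref{sec:basics} collects two facts on ANNs. Section~\ref{sec:target} constructs the targets and locates their Gaussian mass. Sections~\ref{sec:lower} and~\ref{sec:upper} contain the lower and the upper bounds. In Section~\ref{sec:main} we deduce Theorem~\ref{thm:intro} and discuss bounded parameters.

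\section{Basics on artificial neural networks (ANNs)}\label{sec:basics}

Both lemmas of this section are elementary and serve the upper bounds. Lemma~\ref{lem:gates} allows us to use discontinuous units, and Lemma~\ref{lem:psi} approximates the squared rectifier.

We keep the notation $\gamma,\|\cdot\|,\sigma,\cN,\cE$ of Theorem~\ref{thm:intro} and write $|\cdot|$ for the Euclidean norm. An ANN with architecture $l$ has width $\max_{1\le k\le H}l_k$ and, as in \cite{GIJK}, it has $\sum_{k=1}^{H+1}l_k(l_{k-1}+1)$ parameters. The set $\cN(l)$ increases with each $l_k$.

\begin{definition}
A gate is a function $z\mapsto\one_{\{\ell(z)>0\}}A(z)$ with affine real-valued $\ell$ and $A$. A gated ANN with architecture $l\in\N^H$ starts from $z_0=x$, computes vectors $z_k\in\R^{l_k}$, $1\le k\le H$, each of whose components is a gate applied to $z_{k-1}$, and returns an affine real-valued function of $z_H$.
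\end{definition}

Affine functions, rectified affine functions, and threshold functions are gates.

\begin{lemma}\label{lem:gates}
The realization of a gated ANN with architecture $l$ belongs to the closure of $\cN(2l)$ in $L^2(\gamma)$.
\end{lemma}

\begin{proof}
Replace every gate by $\sigma(t^2\ell-t+A)-\sigma(t^2\ell-t)$. This expression is at most $|A|$ in absolute value. For fixed values of $\ell$ and $A$ it equals $\one_{\{\ell>0\}}A$ for all large $t$. By induction over the layers, the resulting elements of $\cN(2l)$ are bounded by $C(1+|x|)$ uniformly in $t$, and at each $x$ they agree with the gated ANN for all large $t$. Dominated convergence finishes the proof.
\end{proof}

\begin{lemma}\label{lem:psi}
Let $p\in\{1,2\}$, $M\in\N$. Then there is a linear combination $\psi$ of at most $M$ translates of $\sigma$ such that $0\le\psi\le\sigma^p$ and $\int_0^\infty(s^p-\psi(s))^2e^{-s}\,ds\le35\,(2p)!/M$.
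\end{lemma}

\begin{proof}
For $p=1$ take $\psi=\sigma$. For $p=2$ let $\Delta=M^{-1/2}$ and $\psi(s)=2\Delta\sum_{i=1}^M\sigma(s-i\Delta)$. Comparison with $\sigma(s)^2=2\int_0^\infty\sigma(s-t)\,dt$ shows for $s\ge0$ that
\[
0\le s^2-\psi(s)\le2\Delta s+\sigma(s-M\Delta)^2\le\Delta(2s+s^3).
\]
Finally, $\int_0^\infty(2s+s^3)^2e^{-s}\,ds=824\le35\cdot4!$.
\end{proof}

\section{The target functions and their Gaussian tails}\label{sec:target}

In Lemma~\ref{lem:mirrors} we choose a sequence of reflections. The facet normals of $K$ are the images of one vector under products of these reflections, and Lemma~\ref{lem:geometry} describes their geometry. Lemma~\ref{lem:gauss} shows that the targets have almost all of their mass near the points where the facets touch the sphere.

From here until the end of Subsection~\ref{sub:proof} we fix $d\ge3$ and $L\ge2$, and we put
\[
n=d-1,\quad N=n(L-1),\quad\eta=2^{-10N},\quad a_j=\eta^j,\quad\rho=\eta^{-1},\quad R=\eta^{-2N-3}.
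\]
Note that $N\ge n\ge2$ and $\sum_{i>j}a_i\le1.01\,\eta a_j$. Let $v$ be the last standard basis vector of $\R^d$. We split $\{1,\dots,N\}$ into $L-1$ \emph{blocks} of $n$ consecutive indices. Binary words of length at most $N$ are called \emph{nodes}, and the elements of $U=\{0,1\}^N$ are called \emph{leaves}. We write $u|j$ for the prefix of $u$ of length $j$, and $U_j$ for the set of leaves whose first $j$ letters are zero.

\subsection{Reflections in general position}

Given unit vectors $\nu_1,\dots,\nu_N$, a node $\omega$ of length $j$, and a leaf $u$, we write
\begin{equation}\label{eq:reflections}
S_i=\mathrm I-2\nu_i\nu_i^\top,\qquad Q_\omega=S_1^{\omega_1}\cdots S_j^{\omega_j},\qquad\nu_i(u)=Q_{u|(i-1)}\nu_i .
\end{equation}

\begin{lemma}\label{lem:mirrors}
There exist unit vectors $\nu_1,\dots,\nu_N\in\R^d$ such that
\begin{enumerate}
\item the vectors of each block are orthonormal, and $\ip{\nu_j}{v}=a_j$ for all $j$, and
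\item for every leaf $u$ and every unit vector $w\perp v$, at most $n-1$ indices $j$ satisfy $|\ip w{\nu_j(u)}|\le100\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each block let $(\theta_j)$ be a Haar distributed orthonormal basis of $v^\perp\cong\R^n$, independently for different blocks. Define $\theta_j(u)$ as in \eqref{eq:reflections}, with $\theta$ in place of $\nu$. Fix $u$. The other reflections of the block of $j$ fix $\theta_j$. Hence the vectors $\theta_j(u)$ of one block arise from the $\theta_j$ by an orthogonal map that depends only on earlier blocks. The blocks of $(\theta_j(u))_j$ are therefore again independent Haar distributed bases.

Let $J$ be a set of $n$ indices and let $j\in J$. Condition on $\theta_i(u)$, $i\in J\setminus\{j\}$, and let $\xi\in v^\perp$ be a unit vector orthogonal to these vectors. Then $\theta_j(u)$ is uniform on the unit sphere of a subspace that contains $\xi$ and has dimension at most $n$. So $|\ip\xi{\theta_j(u)}|<t$ has probability at most $\sqrt n\,t$. Take $t=\frac12\,4^{-N}n^{-3/2}$. There are at most $4^Nn$ triples $(u,J,j)$. We can thus fix the bases so that, for all triples, $\theta_j(u)$ has distance at least $t$ from the span of the $\theta_i(u)$, $i\in J\setminus\{j\}$.

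Each family $(\theta_j(u))_{j\in J}$ is then a basis of $v^\perp$ whose dual vectors have norm at most $1/t$. Consequently, every unit vector $w\perp v$ satisfies
\begin{equation}\label{eq:flat}
\max_{j\in J}|\ip w{\theta_j(u)}|\ge t/n\ge16^{-N}>109\,\eta .
\end{equation}

We now tilt the bases. For $j$ in a block $B$ let
\[
\nu_j=\theta_j+a_j(v-cb),\qquad\text{where }b=\sum_{i\in B}a_i\theta_i,\quad c=\bigl(1+\sqrt{1-|b|^2}\bigr)^{-1}.
\]
Then $\ip{\nu_j}v=a_j$, and for $i,j\in B$ we have $\ip{\nu_i}{\nu_j}=\delta_{ij}+a_ia_j(1-2c+c^2|b|^2)=\delta_{ij}$. This proves (i). Since $|\nu_j-\theta_j|\le2a_j$, the corresponding reflections differ by at most $8a_j$ in operator norm. Hence $|\nu_j(u)-\theta_j(u)|\le8\sum_{i\le j}a_i\le9\eta$, and \eqref{eq:flat} proves (ii).
\end{proof}

\subsection{The polyhedron}

We fix vectors as in Lemma~\ref{lem:mirrors} and put $v_u=Q_uv$ and $V=\{v_u:u\in U\}$. This defines $h,K,f_1,f_2$ as in Theorem~\ref{thm:intro}. For $u\in U$ and $p\in\{1,2\}$ let
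\begin{gather*}
s_u(x)=R(\ip{v_u}x-R),\qquad B_u=\{x:|x-Rv_u|\le2\rho\},\\
g_p=R^pf_p,\qquad G_p(x)=(|x|/R)^p\sum_{u\in U}\sigma(s_u(x))^p.
\end{gather*}
We have $\cE(f_p;l)=\cE(g_p;l)$. The rescaled ball $R^{-1}B_u$ has radius
\begin{equation}\label{eq:radius}
2\rho/R\le\eta a_N^2 .
\end{equation}

\begin{lemma}\label{lem:geometry}
Let $p\in\{1,2\}$ and let $u,u'$ be leaves whose first difference is at position $j$. Then
\begin{enumerate}
\item it holds that $v_u=v-2\sum_{i=1}^Nu_ia_i\nu_i(u)$,
\item it holds that $|v_{u'}-v_u-2(u_j-u_j')a_j\nu_j(u)|\le5\eta a_j$, and in particular $a_j\le|v_{u'}-v_u|\le3a_j$,
\item the balls $B_u$ and $B_{u'}$ are disjoint, and $s_{u'}<0$ on $B_u$, and
\item it holds that $g_p=\sigma(s_u)^p$ on $B_u$ and $0\le g_p\le G_p$ on $\R^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (i) follows by summing $Q_{u|i}v-Q_{u|(i-1)}v=-2u_ia_i\nu_i(u)$. Item (ii) follows from (i), because $\nu_i(u)=\nu_i(u')$ for $i\le j$. By (ii) and \eqref{eq:radius} the balls are disjoint, and for $x\in B_u$ we have
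\[
\ip{v_{u'}}{x/R}\le1-\tfrac12|v_{u'}-v_u|^2+\eta a_N^2<1.
\]
This proves (iii), and also the identity in (iv) for $p=1$.

Let $x\in B_u$. If $s_u(x)\le0$, then $x\in K$. Otherwise the orthogonal projection of $x$ onto $\{s_u=0\}$ lies in $B_u$, hence in $K$, and so $\dist(x,K)=s_u(x)/R$. This proves the identity for $p=2$. Finally, $g_p$ vanishes on $K$. If $h(x)>R$, then $|x|>R$ and $Rx/h(x)\in K$, so that $\dist(x,K)\le(|x|/R)(h(x)-R)$. Since $R(h-R)=\max_us_u$, we obtain $g_p\le G_p$.
\end{proof}

\subsection{Estimates for weighted Gaussian tails}

For a leaf $u$ write $x=(R+s/R)v_u+z$ with $z\perp v_u$, so that $s=s_u(x)$. In these coordinates
\begin{equation}\label{eq:density}
\gamma(dx)=\beta\,e^{-s-s^2/(2R^2)}\,ds\,\gamma_n(dz),\qquad\beta=\frac{e^{-R^2/2}}{R\sqrt{2\pi}},
\end{equation}
where $\gamma_n$ is the standard Gaussian measure on $v_u^\perp$. The segment
\[
I_{u,z}=\{(R+s/R)v_u+z:|s|\le\rho\}
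\]
lies in $B_u$ whenever $|z|\le\rho$. By Markov's inequality, $\gamma_n(|z|>\rho)\le n\eta^2\le\eta$.

\begin{lemma}\label{lem:gauss}
Let $p\in\{1,2\}$ and $m_p=2^N\beta\,(2p)!$. Then
\begin{enumerate}
\item every affine $A\colon\R\to\R$ satisfies $\int_{-\rho}^\rho(\sigma(s)^p-A(s))^2e^{-s-s^2/(2R^2)}\,ds\ge(1-3\eta)(2p)!$,
\item it holds that $\int_{\R^d\setminus\bigcup_uB_u}G_p^2\,d\gamma\le2^N\eta\,m_p$, and
\item it holds that $(1-4\eta)m_p\le\|g_p\|^2\le(1+2^N\eta)m_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $A(s)=\alpha_0+\alpha_1(s+\rho-\frac12)$ and let $b\ge0$ satisfy $b^2=\int_{-\rho}^{1-\rho}A^2=\alpha_0^2+\alpha_1^2/12$. By the Cauchy--Schwarz inequality, $|A|\le7\rho b$ on $[-\rho,\rho]$. Expanding the square gives
\[
\int_{-\rho}^\rho(\sigma^p-A)^2e^{-s}\,ds\ge\int_0^\rho s^{2p}e^{-s}\,ds-28\rho b+e^{\rho-1}b^2\ge(2p)!-\frac{(2p+2)!}{\rho^2}-196\rho^2e^{1-\rho}.
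\]
As $\rho\ge2^{20}$, the right-hand side is at least $(1-2\eta)(2p)!$. Moreover, $e^{-s^2/(2R^2)}\ge1-\eta$ on $[-\rho,\rho]$. This proves (i).

For (ii) fix $u$ and put $Y=s+|z|$. If $s>0$ and $x\notin B_u$, then $Y>\rho$ and $|x|/R\le1+Y/\rho\le2Y/\rho$. If $s$ has density $s^{2p}e^{-s}/(2p)!$ on $(0,\infty)$ and $z$ has law $\gamma_n$, then Minkowski's inequality gives $\mathbb E[Y^4]\le(n+8)^4$. Therefore \eqref{eq:density} yields
\[
\int_{\R^d\setminus B_u}(|x|/R)^{2p}\sigma(s_u)^{2p}\,d\gamma\le16(n+8)^4\eta^4\,\beta\,(2p)!\le\eta\beta\,(2p)!.
\]
Since $G_p^2\le2^N\sum_u(|x|/R)^{2p}\sigma(s_u)^{2p}$, summing over $u$ proves (ii).

The upper bound in (iii) follows from (ii), \eqref{eq:density}, and Lemma~\ref{lem:geometry}(iv). For the lower bound, apply (i) with $A=0$ on all segments $I_{u,z}$ with $|z|\le\rho$.
\end{proof}

\section{Lower bounds for the widths of approximating ANNs}\label{sec:lower}

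The goal of this section is Theorem~\ref{thm:lower}. By Lemma~\ref{lem:gauss}(i), an ANN that is affine on a segment $I_{u,z}$ does essentially no better there than the zero function. We use the crossing bound in Lemma~\ref{lem:cross} to show that a small ANN is affine on most of these segments.

\subsection{Upper bounds for the number of clusters met by a hyperplane}

For a node $\omega$ let $D_\omega$ be the convex hull of all balls $B_u$ such that $u$ extends $\omega$. Every node counts as an extension of itself. We say that an affine hyperplane \emph{meets} $\omega$ if it intersects $D_\omega$. It then meets all prefixes of $\omega$.

\begin{lemma}\label{lem:cross}
Every affine hyperplane meets at most $2^n$ nodes of each length.
\end{lemma}

\begin{proof}
Fix a hyperplane $E$, and call a node \emph{branching} if $E$ meets both of its children. We claim that every leaf has at most $n$ branching prefixes. This suffices. Indeed, walk down from the root, always moving to a uniformly chosen child met by $E$ and stopping if there is none. By the claim, each node met by $E$ is visited with probability at least $2^{-n}$, while at most one node of each length is visited.

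Suppose that a leaf $u$ has branching prefixes of lengths $j_0-1<\dots<j_n-1$. Let $\omega_i$ be $u|j_i$ with its last letter changed. Choose $y_i\in R^{-1}(E\cap D_{\omega_i})$ and $y_*\in R^{-1}(E\cap D_{u|j_n})$. Fix $i$ and abbreviate $a=a_{j_i}$ and $\nu=(2u_{j_i}-1)\nu_{j_i}(u)$. Then
\begin{align*}
|y_i-v_u-2a\nu|&\le6\eta a,&\tfrac32a^2\le1-\ip{y_i}{v_u}&\le\tfrac52a^2,\\
|y_*-v_u|&\le4\eta a,&|1-\ip{y_*}{v_u}|&\le\tfrac12a^2 .
\end{align*}
To see this, note that each condition defines a convex set, so it is enough to check it on the rescaled balls $R^{-1}B_{u'}$ that generate the relevant hull. There it follows from Lemma~\ref{lem:geometry}(ii), from \eqref{eq:radius}, and from $1-\ip{v_{u'}}{v_u}=\frac12|v_{u'}-v_u|^2$. Hence the vector $q_i=y_i-y_*$, which is parallel to $E$, satisfies
\begin{equation}\label{eq:chords}
|q_i-2a\nu|\le10\eta a\qquad\text{and}\qquad a^2\le|\ip{q_i}{v_u}|\le3a^2 .
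\end{equation}

Since $\ip{v_u}v\ne0$, a nonzero normal vector of $E$ can be written as $\alpha v_u+w$ with $w\perp v$. Then $|\ip w{q_i}|=|\alpha|\,|\ip{v_u}{q_i}|$ for all $i$. For $i=0$, \eqref{eq:chords} gives $|\alpha|a_{j_0}^2\le3a_{j_0}|w|$. Thus $w\neq0$, and after rescaling we have $|w|=1$ and $|\alpha|\le3/a_{j_0}$. For $i\ge1$ it follows that
\[
|\ip w{q_i}|\le9a_{j_i}^2/a_{j_0}\le9\eta a_{j_i}.
\]
By \eqref{eq:chords} we conclude that $|\ip w{\nu_{j_i}(u)}|\le10\eta$ for $i=1,\dots,n$. This contradicts Lemma~\ref{lem:mirrors}(ii).
\end{proof}

\subsection{Lower bounds for the approximation error}

\begin{theorem}\label{thm:lower}
Let $p\in\{1,2\}$, $H\in\N$, $l\in\N^H$, and $\Lambda=(2N)^{H-1}\,2^{-n(L-H)}\prod_{k=1}^Hl_k$. Then
\[
\cE(f_p;l)^2\ge1-\Lambda-2^{-8N}.
\]
\end{theorem}

\begin{proof}
We may assume that $\Lambda<1$, which implies $l_H\le2^N$. Fix an ANN with realization $\phi\in\cN(l)$.

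\emph{The first $H-1$ layers.} For $0\le k\le H-1$ we construct a set $\mathcal F_k$ of nodes and a set $\mathcal X_k$ of leaves with three properties. Every leaf outside $\mathcal X_k$ extends exactly one node of $\mathcal F_k$. For each $\omega\in\mathcal F_k$, the output of layer $k$ is an affine function of $x$ on $D_\omega$. Finally,
\begin{equation}\label{eq:count}
\#\mathcal F_k+\#\mathcal X_k\le\prod_{i=1}^k(2^{n+1}Nl_i).
\end{equation}
For $k=0$ let $\mathcal F_0$ consist of the empty word, and let $\mathcal X_0$ be empty.

Now let $\omega\in\mathcal F_{k-1}$. On $D_\omega$ the pre-activations of layer $k$ agree with $l_k$ affine functions of $x$. The zero sets of the nonconstant ones are at most $l_k$ hyperplanes. Put into $\mathcal F_k$ the extensions of $\omega$ that are met by none of these hyperplanes and are minimal with this property. For such a node $\omega'$ no pre-activation changes sign on the convex set $D_{\omega'}$, so layer $k$ is affine there. Let $\mathcal X_k$ consist of $\mathcal X_{k-1}$ and, for each $\omega$, the leaves extending $\omega$ that are met by one of its hyperplanes.

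In this step $\omega$ is replaced either by itself alone or by children of met nodes. By Lemma~\ref{lem:cross}, at most $N2^nl_k$ nodes of length less than $N$ are met. This proves \eqref{eq:count}.

\emph{The last hidden layer.} In the same way, layer $H$ associates at most $l_H$ hyperplanes with each $\omega\in\mathcal F_{H-1}$. Call a leaf $u$ extending $\omega$ \emph{aligned} if one of them has a unit normal $w$ with $\dist(w,\R v_u)<a_N/4$. In that case $\min_\pm|v_u\pm w|<a_N/2$. Distinct leaves satisfy $\min_\pm|v_u\pm v_{u'}|\ge a_N$ by Lemma~\ref{lem:geometry}(ii), so each hyperplane accounts for at most one aligned leaf.

Call a leaf \emph{good} if it is neither in $\mathcal X_{H-1}$ nor aligned. By \eqref{eq:count}, the number of leaves that are not good is at most
\[
l_H\prod_{k=1}^{H-1}(2^{n+1}Nl_k)=2^N\Lambda .
\]

\emph{The error at a good leaf.} Let $u$ be good and extend $\omega\in\mathcal F_{H-1}$. Consider one of the hyperplanes of layer $H$ associated with $\omega$, with unit normal $w$. It intersects $I_{u,z}$ only if $\ip wz$ lies in a fixed interval of length $2\rho/R$. Under $\gamma_n$, the variable $\ip wz$ is normal with standard deviation $\dist(w,\R v_u)\ge a_N/4$. The probability that at least one of these hyperplanes intersects $I_{u,z}$ is therefore at most $2^N\cdot4\rho/(Ra_N)\le\eta$.

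Hence, with $\gamma_n$-probability at least $1-2\eta$, the segment $I_{u,z}$ lies in $B_u\subseteq D_\omega$ and $\phi$ is affine on it. Equation \eqref{eq:density}, Lemma~\ref{lem:geometry}(iv), and Lemma~\ref{lem:gauss}(i) give
\[
\int_{B_u}(g_p-\phi)^2\,d\gamma\ge(1-5\eta)\,\beta\,(2p)!.
\]
Summing over the good leaves, whose balls are disjoint, and using Lemma~\ref{lem:gauss}(iii), we obtain
\[
\frac{\|g_p-\phi\|^2}{\|g_p\|^2}\ge\frac{(1-\Lambda)(1-5\eta)}{1+2^N\eta}\ge1-\Lambda-(5+2^N)\eta\ge1-\Lambda-2^{-8N}.\qedhere
\]
\end{proof}

\section{Upper bounds for the widths of approximating ANNs}\label{sec:upper}

Lemma~\ref{lem:criterion} gives a criterion for a small error, and Proposition~\ref{prop:deep} constructs the deep ANNs, in which each layer undoes $n$ reflections. Lemmas~\ref{lem:slab} and~\ref{lem:layer} show that a layer of width $O(d^32^k)$ can undo $n+1+k$ reflections. Theorem~\ref{thm:upper} combines such layers.

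Throughout this section let $p\in\{1,2\}$, $\eps\in[2^{-d},\frac12]$, and $M=\lceil100\eps^{-2}\rceil$, and let $\psi$ be given by Lemma~\ref{lem:psi}.

\subsection{ANN approximations with $L$ hidden layers}

\begin{lemma}\label{lem:criterion}
Let $\phi\colon\R^d\to\R$ be measurable with $0\le\phi\le\sum_u\sigma(s_u)^p$, and assume for all $u\in U$ that $\phi=\psi(s_u)$ on $B_u$. Then $\|g_p-\phi\|<\eps\|g_p\|$.
\end{lemma}

\begin{proof}
If $s_u(x)>0$, then $|x|>R$. Hence $0\le\phi\le G_p$, and so $|g_p-\phi|\le G_p$. We use Lemma~\ref{lem:gauss}(ii) outside the balls, and \eqref{eq:density} and Lemma~\ref{lem:psi} on the balls. This gives $\|g_p-\phi\|^2\le(35/M+2^{-9N})m_p$. Since $\eps^2\ge2^{-2d}\ge2^{-3N}$, this is at most $0.36\,\eps^2m_p$. Lemma~\ref{lem:gauss}(iii) completes the proof.
\end{proof}

\begin{proposition}\label{prop:deep}
Item (i) of Theorem~\ref{thm:intro} holds.
\end{proposition}

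\begin{proof}
Let $h_j(x)=\max_{u\in U_j}\ip{v_u}x$ and $F_j(x)=x+2\sigma(-\ip{\nu_j}x)\nu_j$. For $j\ge1$ and $u\in U_j$, Lemma~\ref{lem:geometry}(i) gives $|v_u-v|\le3\eta a_j$. Hence $\ip{v_u}{\nu_j}>0$, and therefore
\[
\max\{\ip{v_u}x,\ip{S_jv_u}x\}=\ip{v_u}x+2\ip{v_u}{\nu_j}\,\sigma(-\ip{\nu_j}x)=\ip{v_u}{F_j(x)}.
\]
Maximizing over $u\in U_j$ shows that $h_{j-1}=h_j\circ F_j$. Thus $h(x)=\ip v{(F_N\circ\dots\circ F_1)(x)}$.

Extend the vectors of a block to an orthonormal basis of $\R^d$. In this basis, the composition of the maps $F_j$ of the block takes the absolute values of $n$ coordinates and keeps the remaining one. As $|t|=\sigma(t)+\sigma(-t)$ and $t=\sigma(t)-\sigma(-t)$, this requires one hidden layer with $2d$ neurons and no bias. So $L-1$ such layers compute $h$, and up to sign every weight is a scalar product of two unit vectors. A last hidden layer with one neuron gives $f_1$. A last hidden layer with $M$ neurons gives $\psi(R(h-R))=\psi(\max_us_u)$, to which Lemma~\ref{lem:criterion} applies by Lemma~\ref{lem:geometry}(iii).
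\end{proof}

\subsection{Undoing many reflections in one layer}

A \emph{slab} is a set $\{c<\ell\le c'\}$ with $\ell$ affine and $c<c'$. The product of its indicator function with an affine function is a difference of two gates. The next lemma shows that one slab can test prescribed letters of a leaf while ignoring any $n-1$ others.

\begin{lemma}\label{lem:slab}
Let $0\le q<q'\le N$, let $Z\subseteq\{1,\dots,N\}$ have $n-1$ elements, let $P=\{q+1,\dots,q'\}\setminus Z$, and let $b\in\{0,1\}^P$. Then there is a slab $\Sigma$ such that for all $u\in U_q$ it holds that $B_u\subseteq\Sigma$ if the restriction $u_P$ equals $b$, and that $B_u\cap\Sigma=\emptyset$ otherwise.
\end{lemma}

\begin{proof}
Extend $b$ by zeros to a leaf, again denoted by $b$. Since $v^\perp$ has dimension $n$, there is a unit vector $w\perp v$ with $\ip w{\nu_j(b)}=0$ for all $j\in Z$. By Lemma~\ref{lem:mirrors}(ii), $|\ip w{\nu_j(b)}|>100\eta$ for all $j\notin Z$.

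Suppose that $u$ and $b$ agree on $\{1,\dots,j\}\setminus Z$. Then $Q_{u|i}^\top w=Q_{b|i}^\top w$ for all $i\le j$. This follows by induction on $i$, because for $i\in Z$ the vector $Q_{b|(i-1)}^\top w$ is orthogonal to $\nu_i$ and hence fixed by $S_i$. Consequently $\ip w{\nu_i(u)}=\ip w{\nu_i(b)}$ for $i\le\min\{j+1,N\}$. In particular, all terms with $i\le j$ vanish in the expansion
\[
\ip w{v_u-v_b}=2\sum_{i=1}^Na_i\bigl(b_i\ip w{\nu_i(b)}-u_i\ip w{\nu_i(u)}\bigr)
\]
provided by Lemma~\ref{lem:geometry}(i).

Let $u\in U_q$. If $u_P=b$, we may take $j=q'$ and obtain $|\ip w{v_u-v_b}|\le5\eta a_{q'}$. Otherwise let $i\in P$ be minimal with $u_i\ne b_i$, and take $j=i-1$. Then
\[
|\ip w{v_u-v_b}|\ge200\eta a_i-5\eta a_i\ge195\eta a_{q'}.
\]
By \eqref{eq:radius}, the slab $\Sigma=\{x:-10\eta a_{q'}<\ip w{x/R-v_b}\le10\eta a_{q'}\}$ has the required property.
\end{proof}

Outside the balls these tests may return inconsistent answers. This matters, since $\|g_p\|$ is extremely small and almost all of $\gamma$ lies outside the balls. We therefore carry along an integer that records any inconsistency.

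\begin{definition}
Let $0\le q\le N$. A pair of measurable functions $y\colon\R^d\to\R^d$ and $e\colon\R^d\to\mathbb Z$, with $e$ bounded, is a $q$-decoder if
\begin{enumerate}[label=(\alph*)]
\item for all $u\in U$ and $x\in B_u$ it holds that $e(x)=0$ and $y(x)=Q_{u|q}^\top x$, and
\item for all $x\in\R^d$ with $e(x)=0$ there is $\omega\in\{0,1\}^q$ with $y(x)=Q_\omega^\top x$.
\end{enumerate}
\end{definition}

The pair $y(x)=x$, $e(x)=0$ is a $0$-decoder.

\begin{lemma}\label{lem:layer}
Let $(y,e)$ be a $q$-decoder, let $k\in\N_0$, and let $q'=\min\{N,q+n+1+k\}$. Then there is a $q'$-decoder which is an affine function of at most $4d^32^k$ gates applied to $(y,e)$.
\end{lemma}

\begin{proof}
If $q=N$, we copy $(y,e)$ with $d+1$ gates. Otherwise let $W=\{q+1,\dots,q'\}$, and for $u\in\{0,1\}^W$ let $T(u)=S_{q'}^{u_{q'}}\cdots S_{q+1}^{u_{q+1}}$. We first find a representation
\begin{equation}\label{eq:junta}
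T(u)=\sum_{P\in\mathcal A}T_P(u_P)
\end{equation}
with matrix-valued functions $T_P$. Here $\#\mathcal A\le\binom d2$, and each $P\in\mathcal A$ has at most $k+2$ elements and is of the form $W\setminus Z$ with $\#Z=n-1$. We use that a product of factors $S_j^{u_j}$ from one block equals $\mathrm I-2\sum_ju_j\nu_j\nu_j^\top$, which is affine in the letters $u_j$.

If $\#W\le n$, then $q'=N$ and $W$ lies in the last block. So $T$ is affine, and we let $\mathcal A$ consist of the singletons $\{j\}\subseteq W$. The corresponding set $Z$ is the last block without $j$.

If $\#W\ge n+1$, let $J$ consist of the first $n+1=d$ elements of $W$. It intersects at most two blocks. Hence $T$ is a sum of terms each of which depends on at most two of the letters indexed by $J$. We let $\mathcal A$ consist of the sets $W\setminus Z$ with $Z\subseteq J$ and $\#Z=n-1$. This proves \eqref{eq:junta}.

For $P\in\mathcal A$ and $b\in\{0,1\}^P$ let $\chi_{P,b}$ be the indicator function of the slab from Lemma~\ref{lem:slab}, evaluated at $y$. The new layer computes $e$, all $\chi_{P,b}$, and all $\chi_{P,b}\,y$. This takes at most $1+2(d+1)\binom d22^{k+2}\le4d^32^k$ gates. Put
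\[
y'=\sum_{P\in\mathcal A}\ \sum_{b\in\{0,1\}^P}T_P(b)\,\chi_{P,b}\,y .
\]
Let $e_0,\dots,e_m$ be a list of the functions
\[
e,\qquad\sum_b\chi_{P,b}-1\quad(P\in\mathcal A),\qquad\sum_bb_j\chi_{P,b}-\sum_{b'}b'_j\chi_{P',b'}\quad(P,P'\in\mathcal A,\ j\in P\cap P').
\]
They are bounded and integer-valued. Choose an integer $\Gamma>\max_i\sup|e_i|$ and put $e'=\sum_i\Gamma^ie_i$. Then $e'$ vanishes exactly where all $e_i$ vanish.

Suppose that $e'(x)=0$. Then $e(x)=0$. Moreover, for each $P$ exactly one $b$ has $\chi_{P,b}=1$, and these words agree on overlaps. They are thus restrictions of a single $u\in\{0,1\}^W$, and \eqref{eq:junta} gives $y'(x)=T(u)y(x)$. This proves (b).

If $x\in B_u$, then $y(x)=Q_{u|q}^\top x$ lies in $B_{\bar u}$, where $\bar u\in U_q$ is $u$ with its first $q$ letters set to zero. By Lemma~\ref{lem:slab}, $\chi_{P,b}=\one_{\{u_P=b\}}$ at $x$. Hence $e'(x)=0$ and $y'(x)=T(u_W)Q_{u|q}^\top x=Q_{u|q'}^\top x$. This proves (a).
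\end{proof}

\subsection{ANN approximations with fewer hidden layers}

\begin{theorem}\label{thm:upper}
Let $H\in\{1,\dots,L\}$ and $k_1,\dots,k_H\in\N_0$ satisfy $\sum_ik_i\ge n(L-H)$. Then
\[
\cE\bigl(f_p;\,8d^32^{k_1},\dots,8d^32^{k_{H-1}},\,4M2^{k_H}\bigr)<\eps .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:layer} with $k_1,\dots,k_{H-1}$ in turn. This gives $H-1$ layers of gates and a $q$-decoder $(y,e)$ which is an affine function of their output. Since $N=n(H-1)+n(L-H)$, we have $N-q\le k_H$, and hence $\#U_q\le2^{k_H}$. Let
\[
\phi(x)=\one_{\{e(x)=0\}}\sum_{u\in U_q}\psi\bigl(s_u(y(x))\bigr).
\]
For $\omega\in\{0,1\}^q$ and $u\in U_q$ we have $s_u(Q_\omega^\top x)=s_{u'}(x)$, where $u'$ is $u$ with its first $q$ letters replaced by $\omega$. Property (b) therefore gives $0\le\phi\le\sum_{u\in U}\sigma(s_u)^p$. Property (a) and Lemma~\ref{lem:geometry}(iii) give $\phi=\psi(s_u)$ on $B_u$. By Lemma~\ref{lem:criterion}, $\|g_p-\phi\|<\eps\|g_p\|$.

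The function $\phi$ is a linear combination of at most $M2^{k_H}$ terms $\one_{\{e=0\}}\sigma(A)$, where $A$ is affine in $y$. For $t>0$ consider the difference of two gates
\[
\sigma(A+te)-\one_{\{e>0\}}(A+te).
\]
It equals $\sigma(A)$ if $e=0$, it equals $\sigma(-A-te)$ if $e>0$, and it equals $\sigma(A-t|e|)$ if $e<0$. It is thus bounded by $|A|\le C(1+|x|)$ and converges pointwise to $\one_{\{e=0\}}\sigma(A)$ as $t\to\infty$. Hence $\phi$ is an $L^2(\gamma)$-limit of gated ANNs with architecture $(4d^32^{k_1},\dots,4d^32^{k_{H-1}},2M2^{k_H})$. Lemma~\ref{lem:gates} completes the proof.
\end{proof}

\section{Matching lower and upper bounds}\label{sec:main}

We now combine Theorems~\ref{thm:lower} and~\ref{thm:upper} to prove Theorem~\ref{thm:intro}, and we express the result in terms of widths and numbers of parameters in Corollary~\ref{cor:rates}. Proposition~\ref{prop:barrier}, which uses only Lemma~\ref{lem:gates}, concerns the size of the parameters.

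\subsection{ANN approximations with unrestricted parameters}\label{sub:proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
We have $\log_2R=10N(2N+3)\le35N^2\le35d^2L^2$. Item (i) is Proposition~\ref{prop:deep}.

If $\cE(f_p;l)\le\frac12$, then Theorem~\ref{thm:lower} gives $\Lambda\ge\frac12$. Hence $(2N)^H\prod_kl_k\ge2^{n(L-H)}$. Since $N\le dL$, this proves (ii).

For (iii) let $k_i=\lceil\log_2(l_i/\fc)\rceil\in\N_0$. Then $\sum_ik_i\ge n(L-H)$ and $2^{k_i}\le2l_i/\fc$. It follows that $8d^32^{k_i}\le l_i$. As $d\ge3$, we also have $4M2^{k_H}\le808\,\eps^{-2}l_H/\fc\le l_H$. Theorem~\ref{thm:upper} now proves (iii).
\end{proof}

\begin{corollary}\label{cor:rates}
Let $p\in\{1,2\}$, $\eps\in[2^{-d},\frac12]$, $H\in\{1,\dots,L\}$, and $\fc=32d^3\eps^{-2}$. Among all ANNs with $H$ hidden layers whose realization $\phi$ satisfies $\|f_p-\phi\|\le\eps\|f_p\|$, let $\mathsf W_H$ be the least width and $\mathsf P_H$ the least number of parameters. Then
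\[
\frac1{2dL}\le\frac{\mathsf W_H}{2^{(d-1)(L-H)/H}}\le2\fc
\qquad\text{and}\qquad
\frac1{(2dL)^2}\le\frac{\mathsf P_H}{2^{(d-1)(L-H)/\lceil H/2\rceil}}\le16L\fc^2 .
\]
\end{corollary}

\begin{proof}
The bounds on $\mathsf W_H$ are items (ii) and (iii) of Theorem~\ref{thm:intro} for equal widths.

If an ANN has $\mathsf P$ parameters, then $l_kl_{k+1}\le\mathsf P$ for $1\le k\le H$. Hence $\prod_{k=1}^Hl_k\le\mathsf P^{\lceil H/2\rceil}$, and item (ii) gives the lower bound on $\mathsf P_H$.

For the upper bound let $X=2^{(d-1)(L-H)/\lceil H/2\rceil}$. Take $l_k=\lceil\fc X\rceil$ for odd $k\le H$ and $l_k=\lceil\fc\rceil$ for even $k\le H$. Item (iii) applies, and each of the $H+1\le2L$ terms $l_k(l_{k-1}+1)$ is at most $8\fc^2X$.
\end{proof}

\subsection{A barrier for polynomially bounded parameters}

Recall that $\mathsf{P/poly}$ is the class of languages decided by Boolean circuits of polynomial size. The class $\mathsf{TC}^0$ consists of those decided by non-uniform threshold circuits of polynomial size and bounded depth. Whether they differ is open.

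\begin{proposition}\label{prop:barrier}
Assume that $\mathsf{TC}^0=\mathsf{P/poly}$. Let $\eps\in(0,1)$, and for $d\in\N$ let $f_d\colon\R^d\to\R$ be convex with $\|f_d\|=1$. Suppose that $\|f_d-\phi_d\|\le\eps$ for the realizations $\phi_d$ of ANNs whose parameters are polynomially bounded in $d$, both in number and in absolute value. Then there are ANNs with a bounded number of hidden layers and polynomially many (unrestricted) parameters which approximate $f_d$ within $7\eps$ in $L^2(\gamma)$.
\end{proposition}

\begin{proof}
We drop the index $d$. Both $|\phi(0)|$ and the Lipschitz constant of $\phi$ are at most $2^{\mathrm{poly}(d)}$. By the Gaussian tail bound, there is a polynomially bounded $r\ge1$ such that the cube $C=[-r,r]^d$ satisfies $\|\phi\one_{C^c}\|\le\eps$. Hence $\|f\one_{C^c}\|\le2\eps$.

Let $\tau=1/(2dr)$ and $t\in[-\tau,\tau]^d$. For $x\in C$, the Gaussian density at $x$ is at most $e$ times the density at $x+t$. So $\|g(\cdot+t)\one_C\|\le2\|g\|$ for every $g\in L^2(\gamma)$. With $\lambda=\eps/5$, convexity gives
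\[
|f(x+\lambda t)-f(x)|\le\lambda\max_\pm|f(x\pm t)-f(x)|.
\]
Therefore $\|(f(\cdot+\lambda t)-f)\one_C\|\le5\lambda=\eps$. Applying the translation bound to $g=\phi-f$, we obtain $\|(\phi(\cdot+\lambda t)-f)\one_C\|\le3\eps$.

Let $\pi_\xi$ round each coordinate down to the grid $\xi+\lambda\tau\mathbb Z^d$. If $\xi$ is uniform on $[0,\lambda\tau)^d$, then $\pi_\xi(x)-x$ is uniform on $(-\lambda\tau,0]^d$ for every $x$. By Fubini's theorem, some $\xi$ satisfies $\|(\phi\circ\pi_\xi-f)\one_C\|\le3\eps$. The function $\tilde\phi=(\phi\circ\pi_\xi)\one_C$ is then within $5\eps$ of $f$.

Almost everywhere, $\tilde\phi(x)$ is determined by polynomially many bits of the form $\one_{\{x_i>c\}}$. From these bits a Boolean circuit of polynomial size computes a binary number within $\eps$ of $\tilde\phi(x)$. Indeed, it suffices to evaluate the ANN in fixed-point arithmetic with polynomially many digits, because all intermediate values and the amplification of rounding errors are at most $2^{\mathrm{poly}(d)}$.

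By the assumption, applied to the circuit value problem, all output bits of this circuit have threshold circuits of polynomial size and of one fixed depth. The number they represent in two's complement is an affine function of these bits. We obtain a gated ANN of bounded depth and polynomial size within $6\eps$ of $f$. Lemma~\ref{lem:gates} completes the proof.
\end{proof}

Take $\eps=\frac1{14}$ in Proposition~\ref{prop:barrier}. It follows that if \cite[Theorem~1.1]{GIJK} held for some convex targets with the bound on the parameters kept in its upper bound and deleted from its lower bound, then $\mathsf{TC}^0\ne\mathsf{P/poly}$. In \cite{GIJK} the bound is imposed on both sides, and in Theorem~\ref{thm:intro} it is imposed on neither.

\end{document}
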